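# A Short Proof by Averaging of the Convergence of a Composite Iterative Method for Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of S. Wang's strong convergence theorem for a composite iteration involving a sequence of nonexpansive mappings on a Hilbert space. The proof works with a weighted average of the iterates and needs no asymptotic regularity estimate, demiclosedness principle, or implicit approximating path. With Wang's other hypotheses retained, it also shows that the summability conditions on the mappings and on the relaxation parameters can be replaced by pointwise convergence of the mappings and convergence of the parameters to a limit less than one.

## 1. Introduction and Main Result

Throughout, $H$ is a real Hilbert space and $I$ is its identity mapping. We call $T:H\to H$ nonexpansive when it is $1$-Lipschitzian. Its fixed point set $\operatorname{Fix}(T)$ is then closed and convex. We fix a contraction $f:H\to H$ with constant $\alpha\in(0,1)$ and an operator $F:H\to H$ that is $k$-Lipschitzian and $\eta$-strongly monotone, where $k,\eta>0$. Thus

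$$
\|Fx-Fy\|\le k\|x-y\|,\qquad \langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad x,y\in H. \tag{1.1}
$$

We also fix constants $\mu$ and $\gamma$ such that

$$
0<\mu<\frac{2\eta}{k^2},\qquad \tau:=\mu\Big(\eta-\frac{\mu k^2}{2}\Big)<1,\qquad 0<\gamma<\frac{\tau}{\alpha}. \tag{1.2}
$$

For nonexpansive mappings $T_n:H\to H$ and a starting point $x_1\in H$, Wang [1] studied the iteration

$$
\begin{aligned}
y_n&=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)T_nx_n,\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nT_ny_n,\qquad n\ge1.
\end{aligned} \tag{1.3}
$$

It brings together the composite scheme of Jung [2], the method of Tian [3] for a single mapping, and the Halpern iteration of Aoyama et al. [4] for a sequence of mappings. Wang's result is the following.

**Theorem 1.1** (see [1, Theorem 1.2]). *Let $f,F,\mu,\gamma$ be as above. Let $T_n:H\to H$ be nonexpansive mappings such that*

$$
\sum_{n=1}^\infty\sup_{z\in B}\|T_{n+1}z-T_nz\|<\infty\quad\text{for every bounded }B\subset H, \tag{1.4}
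$$

*and suppose that their pointwise limit $T$ satisfies*

$$
\operatorname{Fix}(T)=\bigcap_{n=1}^\infty\operatorname{Fix}(T_n)\ne\emptyset. \tag{1.5}
$$

*Suppose that $\alpha_n,\beta_n\in(0,1)$ and that*

- (B1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (B2) $\limsup_n\beta_n<1$ *and* $\sum_n|\beta_{n+1}-\beta_n|<\infty$;
- (B3) $|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\sigma_n$ *for some summable sequence* $\sigma_n\ge0$.

*Then every sequence $\{x_n\}$ generated by (1.3) converges strongly to a point $q$ such that*

$$
q\in\operatorname{Fix}(T),\qquad \langle(\mu F-\gamma f)q,q-z\rangle\le0\quad\text{for all }z\in\operatorname{Fix}(T). \tag{1.6}
$$

The proof in [1] follows the usual route for Halpern-type methods, found in Wittmann [5], Shioji and Takahashi [6], and Xu [7]. It compares consecutive steps to obtain $\|x_{n+1}-x_n\|\to0$ and deduces that the iterates are approximate fixed points. It then invokes the demiclosedness principle and Tian's theorem on an implicit approximating path.

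Suzuki [8] and Aoyama and Kimura [9] showed how to reduce viscosity and steepest descent schemes to Halpern's iteration, but these reductions take the convergence of that iteration as an input. Aoyama and Toyoda [10] dispense with summability conditions by assuming, among other things, that the sequence of mappings is strongly nonexpansive. This need not hold in Theorem 1.1.

Our proof estimates neither $x_{n+1}-x_n$ nor $x_n-T_nx_n$. Instead, it bounds $\|y_n-q\|^2$, up to a vanishing error, by an affine function of a weighted average of $y_1,\dots,y_n$. It is then enough to show that the weak cluster points of these averages are fixed points. For this we adapt the telescoping argument from the proofs of Baillon's nonlinear ergodic theorem [11]; see Brézis and Browder [12] for general weights. Shimizu and Takahashi [13] built ergodic means into a Halpern-type algorithm, whereas here the averages occur only in the proof. The argument establishes the following statement.

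**Theorem 1.2.** *Let $f,F,\mu,\gamma$ be as above. Let $T_n:H\to H$ be nonexpansive mappings such that $T_nz\to Tz$ strongly for each $z\in H$, and assume (1.5). Let $\alpha_n\in(0,1)$ satisfy* (B1) *and* (B3), *and let $\beta_n\in[0,1]$ converge to some $\beta<1$. Then (1.6) has a unique solution $q$, and every sequence $\{x_n\}$ generated by (1.3) converges strongly to $q$.*

Theorem 1.2 contains Theorem 1.1, because (B2) forces $\{\beta_n\}$ to converge to a limit less than one.

Its assumption on the mappings is strictly weaker. For example, let $P_n$ be the projection of $\ell^2$ onto the first $n$ coordinates, and take $T_n=-P_n$. Then $T=-I$ and all the fixed point sets equal $\{0\}$, so (1.5) holds. However, when $B$ is the unit ball, every term of the series (1.4) equals one.

## 2. Proof of the Main Result

The only outside tools are the metric projection onto a closed convex set, Banach's contraction principle, and the existence of weakly convergent subsequences of bounded sequences in $H$.

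We need one lemma on real sequences. Its case $b_n=0$ is the familiar recursion lemma of the subject (see [7]). The additional point is that (B3) makes a telescoping term harmless.

**Lemma 2.1.** *Let $\delta_n\in(0,1)$ satisfy* (B1) *and* (B3) *in place of $\alpha_n$. Let $\{s_n\}$ and $\{b_n\}$ be real sequences, with $\{b_n\}$ bounded, such that*

$$
s_n\le(1-\delta_n)s_{n-1}+\delta_n(b_{n-1}-b_n)+o(\delta_n). \tag{2.1}
$$

*Then $\limsup_n s_n\le0$.*

*Proof.* Put $M=\sup_n|b_n|$ and $e_n=\delta_nb_n+M\sum_{j\ge n}\sigma_j$. Then $e_n\to0$, and (B3) gives

$$
\delta_n(b_{n-1}-b_n)+e_n-e_{n-1}=(\delta_n-\delta_{n-1})b_{n-1}-M\sigma_{n-1}\le o(\delta_n). \tag{2.2}
$$

Since $\delta_ne_{n-1}=o(\delta_n)$, the sequence $r_n=s_n+e_n$ therefore satisfies $r_n\le(1-\delta_n)r_{n-1}+o(\delta_n)$. For each $\varepsilon>0$ we thus have $r_n-\varepsilon\le(1-\delta_n)(r_{n-1}-\varepsilon)$ for all $n$ beyond some $N$. As $\sum_n\delta_n=\infty$, the products $\prod_{j=N+1}^n(1-\delta_j)$ tend to zero. Hence $\limsup_n s_n=\limsup_n r_n\le\varepsilon$. $\square$

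*Proof of Theorem 1.2.* There are three steps.

*Step 1. The point $q$ and a bound for the iterates.* We begin with the standard estimate for the hybrid steepest descent method (see Yamada [14]). For $0<t\le1$, (1.1) gives

$$
\|(I-t\mu F)x-(I-t\mu F)y\|^2\le(1-2t\mu\eta+t^2\mu^2k^2)\|x-y\|^2,
$$

and the coefficient on the right is at most $1-2t\tau\le(1-t\tau)^2$. Put $c=\tau-\gamma\alpha\in(0,1)$. For every nonexpansive $S:H\to H$, it follows that

$$
t\gamma f+(I-t\mu F)S\quad\text{is }(1-ct)\text{-Lipschitzian}. \tag{2.3}
$$

The pointwise limit $T$ is nonexpansive. Let $P$ be the metric projection onto $\operatorname{Fix}(T)$. Condition (1.6) says exactly that $q$ is a fixed point of $P\circ(\gamma f+I-\mu F)$. This mapping is a contraction by (2.3), so $q$ exists and is unique. Set

$$
u=\frac{\gamma f(q)-\mu Fq}{c},\qquad \delta_n=c\alpha_n.
$$

Then $\langle u,z-q\rangle\le0$ for all $z\in\operatorname{Fix}(T)$, and $\{\delta_n\}$ satisfies the hypotheses of Lemma 2.1.

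By (1.5), $T_nq=q$, so $\|x_{n+1}-q\|\le\|y_n-q\|$. With $t=\alpha_n$ and $S=T_n$, the mapping in (2.3) sends $x_n$ to $y_n$ and $q$ to $q+\delta_nu$. Therefore

$$
\|y_n-q-\delta_nu\|\le(1-\delta_n)\|x_n-q\|\le(1-\delta_n)\|y_{n-1}-q\|,\qquad n\ge2. \tag{2.4}
$$

By induction, $\|y_n-q\|\le\max\{\|y_1-q\|,\|u\|\}$. Thus $\{y_n\}$, $\{x_n\}$, and $\{T_nx_n\}$ are bounded. Since $f$ and $F$ are Lipschitzian,

$$
y_n-T_nx_n=\alpha_n\big(\gamma f(x_n)-\mu FT_nx_n\big)\longrightarrow0. \tag{2.5}
$$

*Step 2. The weak cluster points of the averages lie in $\operatorname{Fix}(T)$.* Define

$$
w_1=y_1,\qquad w_n=(1-\delta_n)w_{n-1}+\delta_ny_n,\quad n\ge2. \tag{2.6}
$$

These are convex combinations of the $y_j$, so $\{w_n\}$ is bounded. Let $p$ be the weak limit of a subsequence of $\{w_n\}$, and put $p'=(1-\beta)p+\beta Tp$.

The nonexpansive mapping $(1-\beta_{n-1})I+\beta_{n-1}T_{n-1}$ sends $y_{n-1}$ to $x_n$, and its value at $p$ tends to $p'$. Together with (2.5) and $T_np'\to Tp'$, this gives

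$$
\|y_n-Tp'\|\le\|x_n-p'\|+o(1)\le\|y_{n-1}-p\|+o(1). \tag{2.7}
$$

Now set

$$
h(z)=\|z-Tp'\|^2-\|z-p\|^2,\qquad b_n=\|y_n-p\|^2.
$$

The sequence $\{b_n\}$ is bounded, so squaring (2.7) yields $h(y_n)\le b_{n-1}-b_n+o(1)$. The terms $\|z\|^2$ in $h$ cancel, so $h$ is affine and weakly continuous. Applying $h$ to (2.6), we get

$$
h(w_n)\le(1-\delta_n)h(w_{n-1})+\delta_n(b_{n-1}-b_n)+o(\delta_n). \tag{2.8}
$$

By Lemma 2.1, $\|p-Tp'\|^2=h(p)\le\limsup_n h(w_n)\le0$. Hence $p=Tp'$, and

$$
\|p-Tp\|=\|Tp'-Tp\|\le\|p'-p\|=\beta\|p-Tp\|.
$$

Since $\beta<1$, we conclude that $Tp=p$.

*Step 3. Strong convergence.* Squaring (2.4), discarding $\delta_n^2\|u\|^2$, and using $(1-\delta_n)^2\le1-\delta_n$, we obtain

$$
\|y_n-q\|^2-2\delta_n\langle u,y_n-q\rangle\le(1-\delta_n)\|y_{n-1}-q\|^2. \tag{2.9}
$$

By (2.6), this says that $s_n=\|y_n-q\|^2-2\langle u,w_n-q\rangle$ satisfies $s_n\le(1-\delta_n)s_{n-1}$. Lemma 2.1 with $b_n=0$ gives $\limsup_n s_n\le0$.

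Choose a subsequence of $\{w_n\}$ that converges weakly, say to $p$, and along which $\langle u,w_n-q\rangle$ tends to its upper limit. By Step 2, $p\in\operatorname{Fix}(T)$. Consequently,

$$
\limsup_{n\to\infty}\|y_n-q\|^2\le2\limsup_{n\to\infty}\langle u,w_n-q\rangle=2\langle u,p-q\rangle\le0.
$$

Thus $\|x_{n+1}-q\|\le\|y_n-q\|\to0$. $\square$
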